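\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xt}{\mathcal{X}}
\newcommand{\Gt}{\mathcal{G}}
\newcommand{\Et}{\mathcal{E}}
\newcommand{\Wt}{\mathcal{W}}
\newcommand{\Zt}{\mathcal{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\ts}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}

\title{The Exact Rank Threshold for\\ Matrix Product Operator Random Projections}
\author{Claude}
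\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections (RPs) in the Matrix Product Operator (MPO) format are used to run the randomized SVD on exponentially large matrices. Rakhshan and Rabusseau~\cite{RR21} showed that the MPO RP is not a Johnson-Lindenstrauss transform, and inferred that it admits no guarantee for this task. We determine how far this negative result extends. A Gaussian MPO of rank $R$ with $k=k_1\cdots k_N$ outputs is almost surely injective on any given $k$-dimensional subspace if $R\min(k_1,k_N)\ge k$, and for large modes only if. The least rank that handles $r$-dimensional subspaces of high-order tensors is therefore exactly $\lceil\sqrt r\rceil$, whatever the order $N$. The key step is to prove that any $R^2$ distinct words in generic, position-dependent $R\times R$ matrices are linearly independent. We then show that rank $\lceil4\sqrt r\rceil$ already gives the classical spectral norm guarantee for the randomized SVD. Up to additive logarithmic terms, the worst-case number of power iterations needed for error $(1+\varepsilon)\sigma_{r+1}$ is $\Theta(N\sqrt r/(\varepsilon R))$ when the outputs are split between the two end cores, and $\Theta(Nr/(\varepsilon R))$ when they are all on one end core.
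\end{abstract}

\section{Introduction}

The Tensor Train (TT) decomposition~\cite{Ose11} and its matrix version, the Matrix Product Operator (MPO), store an object of order $N$ in a chain of $N$ small cores. The cost of computing with them is governed by their rank, and ranks multiply when MPOs are multiplied. To run the randomized SVD~\cite{HMT} on a matrix given as an MPO, one thus wants a test matrix which is itself an MPO of the smallest possible rank $R$. Batselier et al.~\cite{BYDW} use rank one, with all $k$ outputs on one end core, and note that their algorithm has no error bound. The same one-sided layout with larger $R$ underlies randomized TT rounding and approximation~\cite{AlDaas,KVV}. Rakhshan and Rabusseau~\cite{RR21} defined a general MPO random projection (RP), containing these maps and the Kronecker format of~\cite{Feng}. They proved that its variance need not vanish as $k$ grows, so that it is not a Johnson-Lindenstrauss transform (JLT), and they concluded that guarantees like those of~\cite{HMT} are out of reach.

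Guarantees have since been obtained by letting the rank grow with the order. For target rank $r$, Cazeaux et al.~\cite{CDF} show that the one-sided map is a subspace embedding when $R\gtrsim Nr$. They also analyze stacks of $O(r)$ independent blocks of rank $O(N)$. Cama\~no et al.~\cite{CEMT} and Bujanovi\'c et al.~\cite{BKO} analyze the TT RP of~\cite{RR20} with $O(r)$ independent rows of rank $O(N)$. Written as one MPO, each of these sketches has rank of order $Nr$. If one only asks for injectivity on a given $r$-dimensional subspace, that is, for a lossless rank condenser~\cite{FG,FSS}, then $r$ independent rank-one rows suffice, and they form an MPO of rank $r$. The usual cut bound only forces $R\ge\sqrt r$, and cut bounds for tensor networks are in general not attained~\cite{Cui,GLW}. The closest results we know at the scale $\sqrt r$ concern the injectivity of generic translation-invariant matrix product states~\cite{PVWC,JC}. There, Klep and \v Spenko~\cite{KS} exhibit one set of $R^2$ short words in generic $R\times R$ matrices which is linearly independent. An oblivious projection needs \emph{every} set of $R^2$ words to be independent.

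We make two contributions. First, we prove that this is indeed the case when each position has its own matrices (Theorem~\ref{thm:words}). This gives, for every layout of the outputs, the exact rank at which the MPO RP is a lossless rank condenser (Theorem~\ref{thm:lossless}). The best layout splits the outputs between the two end cores and needs rank $\lceil\sqrt r\rceil$. Below this rank, no choice of cores and no number of power iterations makes the randomized SVD work on high-order inputs. Second, we find the number of power iterations needed once the rank exceeds the threshold by a constant factor, with matching upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, the failure of the JLT property does not preclude guarantees: they hold at a rank independent of $N$. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
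\toprule
Shape $(k_1,\dots,k_N)$ & Least rank for injectivity & Power iterations\\
\midrule
one-sided, $(1,\dots,1,k)$ & $r$ & $\Theta\big(Nr/(\varepsilon R)\big)$\\
two-sided, $(b,1,\dots,1,b)$ & $\lceil\sqrt r\rceil$ & $\Theta\big(N\sqrt r/(\varepsilon R)\big)$\\
any shape with $\log k\ll N$ & $\ge\lceil\sqrt r\rceil$ & $\Omega\big(N\sqrt r/(\varepsilon R\log k)\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior of the Gaussian MPO RP for target rank $r\ge2$ and large modes. The last column omits additive terms $\varepsilon^{-1}\log(\cdot)$. Its upper bounds use $k=O(r)$ outputs and $R\ge16r$ (one-sided) or $R\ge4\sqrt r$ (two-sided).}
\label{tab}
\end{table}

\section{Preliminaries}

Vectors and matrices are written in bold and tensors in calligraphic letters. We write $[n]=\{1,\dots,n\}$, $\mb e_i$ for the standard basis vectors, $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

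\subsection{Tensors}

The entries of a tensor $\Xt$ of size $d_1\times\dots\times d_N$ are indexed by \emph{words} $w\in[d_1]\times\dots\times[d_N]$. We put $D=d_1\cdots d_N$ and $\Et_w=\mb e_{w_1}\circ\dots\circ\mb e_{w_N}$. A nonzero tensor is \emph{decomposable} if, after permuting its modes, it is the outer product of two tensors of positive order. It is \emph{indecomposable} otherwise. Given a family $A=(\mb A^n_i)_{n\in[N],\,i\in[d_n]}$ of matrices of compatible sizes, we define
\[
\mb A_w=\mb A^1_{w_1}\mb A^2_{w_2}\cdots\mb A^N_{w_N},\qquad \Phi_A(\Xt)=\sum_w\Xt_w\mb A_w .
\]

\subsection{Random Projection and Randomized SVD}

\begin{definition}[\cite{RR21}]
Let $N\ge2$, $R_0=R_N=1$, $R_1=\dots=R_{N-1}=R$ and $k=k_1\cdots k_N$. An \emph{MPO map} of rank $R$ and shape $(k_1,\dots,k_N)$ is given by cores $\Gt^n\in\RR^{R_{n-1}\times d_n\times k_n\times R_n}$ through
\[
f(\Xt)_{j_1,\dots,j_N}=\frac1{\sqrt{R^{N-1}k}}\sum_w\Xt_w\,\Gt^1_{:,w_1,j_1,:}\cdots\Gt^N_{:,w_N,j_N,:}.
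\]
It is an \emph{MPO RP} if the entries of the cores are independent standard Gaussians.
\end{definition}

The MPO RP satisfies $\EE\|f(\Xt)\|^2=\|\Xt\|_F^2$, since the terms of distinct words are uncorrelated. Reversing the order of the modes reverses the shape.

Write $f(\Xt)=\Om^\ts\vect(\Xt)$ with $\Om\in\RR^{D\times k}$. For a matrix $\mb M$ with $D$ columns, the randomized SVD with $q$ power iterations computes the SVD of $\mb P_q\mb M$, where $\mb P_q$ is the orthogonal projector onto the range of $(\mb M\mb M^\ts)^q\mb M\Om$. We work in exact arithmetic. Let $\mb V_1$ hold the first $r$ right singular vectors of $\mb M$, and let $\mb V_2,\Sg_2$ hold the remaining right singular vectors and singular values. If $\mb V_1^\ts\Om$ has rank $r$, then Theorems 9.1 and 9.2 of~\cite{HMT} give
\begin{equation}\label{eq:hmt}
\|(\mb I-\mb P_q)\mb M\|^{4q+2}\le\|\Sg_2^{2q+1}\|_F^2+\frac{\|\Sg_2^{2q+1}\mb V_2^\ts\Om\|_F^2}{\sigma_r(\mb V_1^\ts\Om)^2}.
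\end{equation}
For $q=0$, the left side may be replaced by $\|(\mb I-\mb P_0)\mb M\|_F^2$.

We also need two facts on Wishart matrices~\cite[Section 3.2]{Muir}. If $\mb Y\in\RR^{j\times m}$ has independent $\mathcal N(0,\Sg/m)$ columns, with $\Sg$ positive definite and $m\ge j$, then
\begin{equation}\label{eq:wishart}
\det(\mb Y\mb Y^\ts)\overset{\text{law}}=\det(\Sg)\prod_{l=0}^{j-1}\frac{\chi^2_{m-l}}m,\qquad
\EE(\mb Y\mb Y^\ts)^{-1}=\frac m{m-j-1}\Sg^{-1}.
\end{equation}
Here the $\chi^2$ variables are independent, and the second identity requires $m>j+1$.

\section{Randomized SVD based on Matrix Product Operators}

\subsection{Lossless Matrix Product Operator Random Projection}

We begin with the standard cut bound (see, e.g.,~\cite{Cui}), which holds for arbitrary cores.

\begin{proposition}\label{prop:cut}
Let $s\le t$, and let $V_{s,t}$ be the span of the $\Et_w$ with $w_n=1$ for all $n\notin\{s,\dots,t\}$. It has dimension $d_s\cdots d_t$, and every MPO map has rank at most $R_{s-1}k_s\cdots k_tR_t$ on it.
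\end{proposition}
\begin{proof}
On $V_{s,t}$, the map factors through the contraction of the input with the cores $s,\dots,t$. This contraction has $R_{s-1}k_s\cdots k_tR_t$ entries.
\end{proof}

Our main algebraic result says that a chain with no outputs in its interior attains this bound on every subspace, however long the chain is.

\begin{theorem}\label{thm:words}
Let $N\ge1$ and $a\le b$. Consider families $A$ in which the $\mb A^1_i$ are $a\times b$ and all other matrices are $b\times b$.
\begin{itemize}
\item For every set $S$ of at most $ab$ words, there is a real family $A$ such that the matrices $\mb A_w$, $w\in S$, are linearly independent.
\item For every subspace $V\subseteq\RR^{d_1\times\dots\times d_N}$, there is a real family $A$ such that $\Phi_A$ has rank $\min(\dim V,ab)$ on $V$.
\end{itemize}
\end{theorem}

\begin{proof}
We count dimensions over $\CC$. Let $\mathbb A$ be the vector space of complex families $A$. For a complex tensor $\Xt\neq0$, let
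\[
c(\Xt)=\codim\{A\in\mathbb A:\Phi_A(\Xt)=0\}.
\]
The theorem would follow at once if $c(\Xt)$ were always $ab$. This fails, because a long product of matrices can vanish by losing one dimension at a time. We show that at most a factor of two is lost, and only for decomposable tensors, which in turn have at most half as many parameters.

We first treat two special tensors. The second one is
$\Wt=\Et_{21\cdots1}+\Et_{12\cdots1}+\dots+\Et_{11\cdots2}$,
which is defined when all $d_n\ge2$. Codimensions of zero-product loci such as $c(\Et_{1\cdots1})$ are computed in~\cite{LR} from the orbit stratification that we also use.

\begin{lemma}\label{lem:two}
We have $c(\Et_{1\cdots1})>ab/2$ and $c(\Wt)\ge ab$.
\end{lemma}
\begin{proof}
Let $\mathbb B=\CC^{a\times b}\times(\CC^{b\times b})^{N-1}$. For $B,E\in\mathbb B$, put
\[
\mu(B)=\mb B_1\cdots\mb B_N,\qquad \mu'_B(E)=\sum_{n=1}^N\mb B_1\cdots\mb B_{n-1}\mb E_n\mb B_{n+1}\cdots\mb B_N.
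\]
Then $c(\Et_{1\cdots1})$ is the codimension of $\mu^{-1}(0)$ in $\mathbb B$, and $c(\Wt)$ is the codimension of $\{(B,E):\mu'_B(E)=0\}$ in $\mathbb B^2$.

The group $\mathrm{GL}_a\times\mathrm{GL}_b^N$ acts on $\mathbb B$ by $\mb B_n\mapsto\mb g_{n-1}\mb B_n\mb g_n^{-1}$, and it preserves the ranks of $\mu(B)$ and of $\mu'_B$. By the interval decomposition of a chain of linear maps~\cite{Gab}, every orbit contains a tuple of $0/1$ matrices with at most one $1$ in each row and column. Since $a\le b$, we can permute the bases from left to right to make all these matrices diagonal. In particular, there are finitely many orbits.

Fix an orbit $O$ and such a diagonal representative $B$. For $\alpha\in[b]$, let
\[
C_\alpha=\{n\in[N]:\text{column $\alpha$ of $\mb B_n$ is zero}\}.
\]
Note that $1\in C_\alpha$ when $\alpha>a$. Call $(\alpha,\beta)\in[a]\times[b]$ \emph{linked} if there are $i\in C_\beta$ and $j\in C_\alpha$ with $i\le j$. We claim that
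\begin{equation}\label{eq:linked}
\codim O\ge\#\{\text{linked pairs}\}.
\end{equation}
The tangent vectors to $O$ at $B$ are the tuples $\mb T_n=\mb H_{n-1}\mb B_n-\mb B_n\mb H_n$ with arbitrary square matrices $\mb H_n$. For a linked pair, choose $i,j$ with $j-i$ minimal. Then $C_\beta$ does not meet $\{i+1,\dots,j\}$ and $C_\alpha$ does not meet $\{i,\dots,j-1\}$, so
\[
\sum_{n=i}^j(\mb T_n)_{\alpha\beta}=\sum_{n=i+1}^j(\mb H_{n-1})_{\alpha\beta}-\sum_{n=i}^{j-1}(\mb H_n)_{\alpha\beta}=0.
\]
The equations of distinct pairs involve disjoint sets of coordinates. They are thus independent, which proves~\eqref{eq:linked}.

If $\mu(B)=0$, every $C_\alpha$ is nonempty. For $\alpha,\beta\le a$, at least one of $(\alpha,\beta)$ and $(\beta,\alpha)$ is then linked. Every pair with $\beta>a$ is linked too. Hence $\codim O\ge a(a+1)/2+a(b-a)>ab/2$, which is the first claim.

For the second claim, let $O$ be any orbit. With the conventions $\max\emptyset=1$ and $\min\emptyset=N$,
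\[
\mu'_B(E)_{\alpha\beta}=\sum_{\max C_\beta\le n\le\min C_\alpha}(\mb E_n)_{\alpha\beta}.
\]
So $ab-\rank\mu'_B$ is the number of pairs $(\alpha,\beta)\in[a]\times[b]$ with $\min C_\alpha<\max C_\beta$. For such a pair, both sets are nonempty. If $\beta\le a$, then $(\beta,\alpha)$ is linked. If $\beta>a$, then $(\alpha,\beta)$ is linked because $1\in C_\beta$. This assignment of linked pairs is injective, so~\eqref{eq:linked} gives
\[
\codim O+\rank\mu'_B\ge ab.
\]
The left side is the codimension of $\{(B,E):B\in O,\ \mu'_B(E)=0\}$ in $\mathbb B^2$. Taking the union over the finitely many orbits proves the claim.
\end{proof}

\begin{lemma}\label{lem:all}
Every $\Xt\ne0$ has $c(\Xt)>ab/2$. Every indecomposable $\Xt$ has $c(\Xt)\ge ab$.
\end{lemma}
\begin{proof}
Rescaling $\Xt$, or changing the basis of a mode, amounts to an invertible linear change of $A$ and preserves $c(\Xt)$. Moreover, $c(\Xt)\ge c(\Xt_0)$ for all $\Xt$ close enough to a given $\Xt_0\neq0$. Indeed, $\{A:\Phi_A(\Xt_0)=0\}$ is an algebraic cone, so some linear subspace of dimension $c(\Xt_0)$ meets it only at $0$. By compactness of its unit sphere, this subspace also meets the cone of every nearby $\Xt$ only at $0$.

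Given $\Xt\ne0$, relabel the indices so that $\Xt_{1\cdots1}\ne0$. For $t\ne0$, let $\Xt(t)$ have entries $t^{\#\{n:\,w_n\ne1\}}\Xt_w$, so that $c(\Xt(t))=c(\Xt)$. As $t\to0$, $\Xt(t)$ tends to a nonzero multiple of $\Et_{1\cdots1}$. The first claim now follows from Lemma~\ref{lem:two}.

The second claim is clear for $N=1$. Let $N\ge2$ and let $\Xt$ be indecomposable. Consider
\[
p(\mb x_1,\dots,\mb x_N)=\sum_w\Xt_w\prod_n(\mb x_n)_{w_n}.
\]
Any factor of $p$ is homogeneous of degree $0$ or $1$ in each $\mb x_n$, so a proper factorization would decompose $\Xt$. Thus $p$ is irreducible. For each $n$, pick a nonzero partial derivative of $p$ with respect to a coordinate of $\mb x_n$. These derivatives have smaller degree than $p$, so the prime $p$ does not divide their product. By the Nullstellensatz, there is a zero $(\mb u_1,\dots,\mb u_N)$ of $p$ at which all the linear forms
\[
\ell_n(\mb x)=p(\mb u_1,\dots,\mb u_{n-1},\mb x,\mb u_{n+1},\dots,\mb u_N)
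\]
are nonzero. Each $\mb u_n$ is nonzero because $N\ge2$, and $\ell_n(\mb u_n)=0$. Choose a basis of mode $n$ whose first vector is $\mb u_n$, and on which $\ell_n$ takes the values $0,1,0,\dots,0$. Replace $\Xt$ by the coefficient tensor of $p$ in these bases. Then $t^{-1}\Xt(t)\to\Wt$ as $t\to0$, so $c(\Xt)\ge c(\Wt)\ge ab$.
\end{proof}

We now prove the first statement of the theorem. Suppose that $|S|\le ab$ and that the $\mb A_w$, $w\in S$, are dependent for every $A\in\mathbb A$. Take such a counterexample with $|S|+N$ minimal. Clearly $|S|\ge2$.

The words of $S$ do not all agree at any position $n$. Otherwise we could set the common matrix to $\mb I_b$ if $n\ge2$, or to $[\,\mb I_a\ \ \mb 0\,]$ if $n=1$, and obtain a counterexample of order $N-1$. By minimality, all proper subsets of $S$ give independent matrices for $A$ in a nonempty Zariski-open set. For these $A$, the linear dependence has support exactly $S$. Hence the set
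\[
\mathcal I=\{([\Xt],A)\in\mathbb P(\CC^S)\times\mathbb A:\ \Xt\text{ has support exactly }S,\ \Phi_A(\Xt)=0\}
\]
has dense projection to $\mathbb A$, and $\dim\mathcal I\ge\dim\mathbb A$. We split $\mathcal I$ into two constructible parts and bound the dimension of each with Lemma~\ref{lem:all}.
\begin{itemize}
\item The indecomposable $[\Xt]$ form a set of dimension at most $|S|-1<ab$, and their fibers have codimension at least $ab$ in $\mathbb A$.
\item If $\Xt$ decomposes along a partition of the modes, then its support is a product $S=S'\times S''$. Both factors have at least two elements, since no position is constant on $S$. For each of the finitely many partitions, these $[\Xt]$ form a set of dimension at most
\[
|S'|+|S''|-2\le\tfrac12|S'||S''|\le ab/2,
\]
and their fibers have codimension greater than $ab/2$.
\end{itemize}
Both parts have dimension less than $\dim\mathbb A$, a contradiction. So some maximal minor of $(\vect\mb A_w)_{w\in S}$ is a nonzero polynomial in $A$, and it is nonzero at some real point.

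The second statement follows by a leading-term argument, as for the rank condensers of~\cite{FSS}. We may assume $r=\dim V\le ab$. Let $d=\max_nd_n$, and give the words the distinct weights $\omega(w)=\sum_nw_nd^n$. By Gaussian elimination, $V$ has a basis $\Xt_1,\dots,\Xt_r$ in which $\Xt_l$ is $\Et_{w^l}$ plus terms of larger weight, with $w^1,\dots,w^r$ distinct. Choose $A$ such that the $\mb A_{w^l}$ are independent, and let $A(t)$ consist of the matrices $t^{id^n}\mb A^n_i$. Then $t^{-\omega(w^l)}\Phi_{A(t)}(\Xt_l)\to\mb A_{w^l}$ as $t\to0$. Hence $\Phi_{A(t)}$ is injective on $V$ for small $t>0$.
\end{proof}

This settles the question of losslessness for all shapes.

\begin{theorem}\label{thm:lossless}
Let $f$ be an MPO RP of rank $R$ and shape $(k_1,\dots,k_N)$.
\begin{itemize}
\item If $R\min(k_1,k_N)\ge k$, then for every subspace $V$, the map $f$ almost surely has rank $\min(\dim V,k)$ on $V$.
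\item If $R\min(k_1,k_N)<k$ and $d_1,d_N\ge k$, there is a $k$-dimensional subspace on which no MPO map of this rank and shape is injective.
\end{itemize}
\end{theorem}
\begin{proof}
The second statement is Proposition~\ref{prop:cut} applied to $V_{1,1}$ or $V_{N,N}$.

For the first, it suffices to find one choice of cores that attains the stated rank, since a nonzero polynomial in Gaussian variables is almost surely nonzero. By symmetry, assume $a=k_1\le b=k_N$. Let $T=[k_2]\times\dots\times[k_{N-1}]$, which is a singleton if $N=2$. The hypothesis says $|T|b\le R$. We can thus index the bonds by $T\times[b]$ and pad with zeros. Given families $A^{(s)}$, $s\in T$, as in Theorem~\ref{thm:words}, set
\begin{gather*}
\Gt^1_{1,i,j,(s,\beta)}=(\mb A^{(s),1}_i)_{j\beta},\qquad
\Gt^N_{(s,\alpha),i,j,1}=(\mb A^{(s),N}_i)_{\alpha j},\\
\Gt^n_{(s,\alpha),i,j,(s',\beta)}=\delta_{ss'}\,\delta_{js_n}\,(\mb A^{(s),n}_i)_{\alpha\beta}\qquad(1<n<N).
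\end{gather*}
Up to normalization, $f(\Xt)_{j_1,s,j_N}=\Phi_{A^{(s)}}(\Xt)_{j_1j_N}$. Choose the families one after another, applying Theorem~\ref{thm:words} to the common kernel in $V$ of the maps already chosen. Each step lowers the dimension of this kernel by $ab$ or makes it zero. The final rank is $\min(\dim V,|T|ab)=\min(\dim V,k)$.
\end{proof}

Since $\min(k_1,k_N)\le\sqrt k$, the criterion forces $R\ge\sqrt k$. Oversampling does not lower the threshold. At most $\log_2k$ modes have $k_n>1$, so there is always a run of $L$ consecutive modes in $\{2,\dots,N-1\}$ with $k_n=1$ and
\begin{equation}\label{eq:run}
L\ge\frac{N-1}{1+\log_2k}-1.
\end{equation}

\begin{corollary}\label{cor:threshold}
Let $2\le r\le D$, and let $d_n\ge2$ for all $n$.
\begin{itemize}
\item The MPO RP of rank $R=\lceil\sqrt r\rceil$ and shape $(R,1,\dots,1,R)$ satisfies, for every $\mb M$, almost surely $\limsup_{q\to\infty}\|(\mb I-\mb P_q)\mb M\|\le\sigma_{r+1}(\mb M)$. If $\rank\mb M\le r$, then almost surely $\mb P_0\mb M=\mb M$.
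\item Let $R<\sqrt r$, and fix any shape with $N-1\ge(1+\log_2k)(1+\log_2r)$. There is a matrix $\mb M$ of rank $r$ such that $\|(\mb I-\mb P_q)\mb M\|=\|\mb M\|$ for all cores and all $q$.
\end{itemize}
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:lossless} and~\eqref{eq:hmt}. For the second, \eqref{eq:run} gives a run $\{s,\dots,t\}$ of length at least $\log_2r$, so $\dim V_{s,t}\ge r$. Let the rows of $\mb M$ be $r$ orthonormal elements of $V_{s,t}$. By Proposition~\ref{prop:cut}, $\mb P_q$ has rank at most $R^2<r$, so the error is $1$.
\end{proof}

\subsection{Power Iterations above the Threshold}

We now make the guarantee quantitative, at the price of a constant factor in $R$ and $k$.

\begin{theorem}\label{thm:upper}
Let $f$ be an MPO RP of rank $R$ and shape $(a,1,\dots,1,b)$, with $a\le b\le R$ and $ab\ge16r$. Let $\delta\in(0,1)$ and
\[
\Lambda=1+\frac{(N-1)b}R,\qquad K=38\,\delta^{-2}e^{5\Lambda}.
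\]
For every $\mb M$ and every $q\ge0$, with probability at least $1-\delta$,
\[
\|(\mb I-\mb P_q)\mb M\|\le K^{\frac1{2q+1}}\Big(\sum_{l>r}\sigma_l(\mb M)^{4q+2}\Big)^{\frac1{4q+2}}.
\]
For $q=0$, the same bound holds for the Frobenius norm.
\end{theorem}

\begin{proof}
We bound $\sigma_r(\mb V_1^\ts\Om)$ from below using a negative moment of order $2r$.

\begin{lemma}\label{lem:neg}
If $\|\Xt\|_F=1$, then $\EE\|f(\Xt)\|^{-2r}\le(2e^{5\Lambda})^r$.
\end{lemma}
\begin{proof}
Let $(m_0,\dots,m_N)=(a,R,\dots,R,b)$. Then $f=a^{-1/2}\Phi_A$, where $\mb A^n_i\in\RR^{m_{n-1}\times m_n}$ has independent $\mathcal N(0,1/m_n)$ entries. Also $\Lambda=\sum_{n=1}^Nb/m_n$. Put $j=\lceil a/2\rceil$ and $\theta=b/4$, and note that $b\ge4$.

Let $m\ge b$ and $0\le l<j$. Then $x=m-l-\theta$ satisfies $x\ge m-3b/4\ge m/4$. The convexity of $\log\Gamma$ and the bound $(\log\Gamma)'(y)\ge\log y-1/y$ give
\begin{equation}\label{eq:chi}
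\EE\Big(\frac{\chi^2_{m-l}}m\Big)^{-\theta/2}
=\Big(\frac m2\Big)^{\theta/2}\frac{\Gamma(x/2)}{\Gamma((x+\theta)/2)}
\le\exp\Big(\frac\theta2\Big[\log\frac mx+\frac2x\Big]\Big)
\le\exp\Big(\frac{5\theta b}{2m}\Big).
\end{equation}
The last step uses $\log(m/x)\le(m-x)/x\le3b/m$ and $2/x\le8/m\le2b/m$.

For a unit tensor $\Xt$ on the first $n$ modes, let $\Sg(\Xt)$ be the Gram matrix of the first $j$ rows of $\sum_w\Xt_w\mb A^1_{w_1}\cdots\mb A^n_{w_n}$. We show by induction on $n$ that
\[
\EE\det\Sg(\Xt)^{-\theta/2}\le\exp\Big(\frac{5j\theta}2\sum_{s=1}^n\frac b{m_s}\Big).
\]
For $n=0$ we have $\Sg=\mb I_j$. For $n\ge1$, write $\Xt=\sum_ic_i\,\Xt_i\circ\mb e_i$ with unit tensors $\Xt_i$ and $\sum_ic_i^2=1$. Given the first $n-1$ cores, the $j$ rows form a matrix with independent $\mathcal N(0,\bar\Sg/m_n)$ columns, where $\bar\Sg=\sum_ic_i^2\Sg(\Xt_i)$. Since $\log\det$ is concave, $\det^{-\theta/2}$ is convex on positive definite matrices. Hence
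\[
\det\bar\Sg^{-\theta/2}\le\sum_ic_i^2\det\Sg(\Xt_i)^{-\theta/2}.
\]
The induction step now follows from~\eqref{eq:wishart} and~\eqref{eq:chi}.

Finally, for $n=N$ the AM-GM inequality gives $\|f(\Xt)\|^2\ge a^{-1}\tr\Sg(\Xt)\ge\frac12\det\Sg(\Xt)^{1/j}$. Thus $\EE\|f(\Xt)\|^{-j\theta}\le(2e^{5\Lambda})^{j\theta/2}$. As $j\theta\ge ab/8\ge2r$, Jensen's inequality concludes the proof.
\end{proof}

Let $\mb H=\mb V_1^\ts\Om\Om^\ts\mb V_1$, which is almost surely invertible by Theorem~\ref{thm:lossless}. Let $\lambda$ be its least eigenvalue and $\tau=\tr(\mb H)/r$, so that $\det\mb H\le\tau^r$. Let $\mb x$ be uniform on the unit sphere of $\RR^r$. The direction of $\mb H^{-1/2}\mb x$ has density $\mb y\mapsto\det(\mb H)^{1/2}(\mb y^\ts\mb H\mb y)^{-r/2}$ with respect to the uniform measure~\cite{Tyler}. Therefore
\[
\EE_{\mb x}(\mb x^\ts\mb H\mb x)^{-r}=\det(\mb H)^{-1/2}\,\EE_{\mb x}(\mb x^\ts\mb H^{-1}\mb x)^{r/2}\ge(\tau\lambda)^{-r/2}\,\EE|x_1|^r\ge(4\tau\lambda)^{-r/2},
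\]
where we used $\EE|x_1|^r=\Gamma(\frac{r+1}2)\Gamma(\frac r2)/(\sqrt\pi\,\Gamma(r))=2^{1-r}$. Taking expectations over the cores and applying Lemma~\ref{lem:neg} yields $\EE(4\tau\lambda)^{-r/2}\le(2e^{5\Lambda})^r$.

Put $\eta=\delta/3$. By Markov's inequality and $\EE\,\Om\Om^\ts=\mb I$, each of the inequalities
\[
(4\tau\lambda)^{-1/2}\le2e^{5\Lambda}/\eta,\qquad\tau\le1/\eta,\qquad\|\Sg_2^{2q+1}\mb V_2^\ts\Om\|_F^2\le\|\Sg_2^{2q+1}\|_F^2/\eta
\]
fails with probability at most $\eta$. The first two imply $\lambda^{-1}\le16e^{10\Lambda}\eta^{-3}$. Since $1+16e^{10\Lambda}\eta^{-4}\le K^2$, the theorem follows from~\eqref{eq:hmt}.
\end{proof}

For $\varepsilon\in(0,1]$, the error is thus at most $(1+\varepsilon)\sigma_{r+1}(\mb M)$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:q}
2q+1\ge\frac2\varepsilon\Big(5+\frac{5Nb}R+\log\frac{38\sqrt{\rank\mb M}}{\delta^2}\Big).
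\end{equation}
The two-sided shape allows $a=b=\lceil4\sqrt r\rceil$. If all $d_n\ge2$, then $N\le\log_2D$, so even $R=b$ needs only $q=O(\varepsilon^{-1}\log(D/\delta))$. This is the order of the bound in~\cite{HMT} for a $D\times D$ matrix and a dense Gaussian test matrix. At the other extreme, rank $O(N\sqrt r)$ gives a constant-factor Frobenius approximation with no power iterations.

The one-sided shape allows $a=1$ and $b=16r$. Additional columns can only reduce the error. The guarantee therefore holds for $R=16r$ and all $k\ge16r$, although by Proposition~1 of~\cite{RR21} the variance of this very family does not vanish as $k\to\infty$.

The next theorem shows that the term $Nb/R$ in~\eqref{eq:q} is necessary for both shapes.

\begin{theorem}\label{thm:lower}
Let $f$ be an MPO RP of rank $R$. Let $r\ge2$, $L\ge3$, $\varepsilon\in(0,1]$, and $d_n\ge7L(L+R^2)$ for all $n$. Assume one of the following.
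\begin{enumerate}
\item[(a)] Some $L$ consecutive modes in $\{2,\dots,N-1\}$ have $k_n=1$, and $r\le R^2$. Put $\rho=\sqrt r$.
\item[(b)] We have $k_1=\dots=k_L=1$, $L<N$ and $r\le R$. Put $\rho=r$.
\end{enumerate}
Then there is a matrix $\mb M$ of rank at most $4R^2$ such that, with probability at least $9/10$, we have $\|(\mb I-\mb P_q)\mb M\|>(1+\varepsilon)\sigma_{r+1}(\mb M)$ for all $q$ with
\[
2q+1<\frac1{4\varepsilon}\Big(\frac{(L-2)\rho}{8R}-\log\frac{180R^6}\varepsilon\Big).
\]
\end{theorem}

\begin{proof}
We only use tensors that equal $\mb e_1$ in every mode outside the run, and we renumber the run $1,\dots,L$. On these tensors, $f$ is the composition of $\Phi_A$ with a linear map, where $A$ consists of the rescaled slices of the cores in the run. These slices have independent $\mathcal N(0,1/R)$ entries. The $\mb A^1_i$ are $m\times R$, with $m=R$ in case (a) and $m=1$ in case (b). All others are $R\times R$. Put $\Delta=(L-2)\rho/(8R)$.

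We construct a subspace on which $\Phi_A$ is nearly singular, and one whose image is well spread. The first exploits the spread of the Lyapunov exponents of products of Gaussian matrices~\cite{Newman}.

\begin{lemma}\label{lem:signal}
There are orthonormal $\Xt_1,\dots,\Xt_r$, using at most $R^2$ indices in each mode, such that the matrix $\mb F_1$ with rows $\vect\Phi_A(\Xt_l)$ satisfies $\EE\min_{\|\mb x\|=1}\|\mb F_1^\ts\mb x\|^2\le2R^5e^{-\Delta}$.
\end{lemma}
\begin{proof}
Let $\mb U$ be a product of $n$ independent $R\times R$ slices, and let $h\in[R]$. Then $\sigma_h(\mb U)^{2h}$ is at most the sum of the $\binom Rh$ principal $h\times h$ minors of $\mb U\mb U^\ts$. By~\eqref{eq:wishart}, each of these has mean $\prod_{l<h}(1-l/R)^n\le e^{-nh(h-1)/(2R)}$. Jensen's inequality gives
\begin{equation}\label{eq:decay}
\EE\,\sigma_h(\mb U)^2\le R\,e^{-n(h-1)/(2R)}.
\end{equation}

In case (a), let $\Xt_l=\Et_w$, where $w$ has the letter $l$ at position $\lceil L/2\rceil$ and the letter $1$ elsewhere. Then $\Phi_A(\sum_lx_l\Xt_l)=\mb U\mb G(\mb x)\mb U'$. Here $\mb G(\mb x)=\sum_lx_l\mb G_l$ is a combination of slices of the middle core, and each of $\mb U,\mb U'$ is a product of at least $(L-2)/2$ slices. Let $h=\lceil\sqrt r\rceil$, so that $(h-1)^2<r$ and $h-1\ge\sqrt r/2$. Write $\mb G(\mb x)$ in the right singular basis of $\mb U$ and the left singular basis of $\mb U'$. Some unit vector $\mb x$ makes its leading $(h-1)\times(h-1)$ block vanish. For this $\mb x$,
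\[
\|\mb U\mb G(\mb x)\mb U'\|_F^2\le\big(\sigma_h(\mb U)^2\sigma_1(\mb U')^2+\sigma_1(\mb U)^2\sigma_h(\mb U')^2\big)\sum_l\|\mb G_l\|_F^2.
\]
By independence and~\eqref{eq:decay}, the right side has mean at most $2R^2e^{-\Delta}\cdot rR\le2R^5e^{-\Delta}$.

In case (b), place the letter $l$ at position $1$. The image is then $\mb G(\mb x)\mb U'$, where $\mb G(\mb x)$ is a row vector and $\mb U'$ has $L-1$ factors. Choose a unit $\mb x$ that makes $\mb G(\mb x)$ orthogonal to the first $r-1$ left singular vectors of $\mb U'$. The squared norm of the image is at most $\sigma_r(\mb U')^2\sum_l\|\mb G_l\|^2$, which has mean at most $rR\,e^{-(L-1)(r-1)/(2R)}\le2R^5e^{-\Delta}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $t=3R^2$. There are orthonormal $\Zt_1,\dots,\Zt_t$, using at most $\max(4L^2,6LR^2)$ indices in each mode, such that the $t\times mR$ matrix $\mb F_2$ with rows $\vect\Phi_A(\Zt_l)$ satisfies $\EE\tr(\mb F_2^\ts\mb F_2)^{-1}\le eR$.
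\end{lemma}
\begin{proof}
Let $J=2L$, label the indices of the modes $2,\dots,L$ by pairs, and set
\[
\Zt_l=J^{-(L-1)/2}\sum_{j_1,\dots,j_{L-1}\in[J]}\mb e_{j_1}\circ\mb e_{(j_1,j_2)}\circ\dots\circ\mb e_{(j_{L-2},j_{L-1})}\circ\mb e_{(j_{L-1},l)}.
\]
These tensors are orthonormal. Arranging the slices in blocks gives $\Phi_A(\Zt_l)=\mb B_1\cdots\mb B_{L-1}\mb C_l$, where all the matrices $\mb B_n,\mb C_l$ are independent. Each $\mb B_n$ has $JR$ columns and independent $\mathcal N(0,1/(JR))$ entries. Each $\mb C_l$ is $JR\times R$ with independent $\mathcal N(0,1/R)$ entries.

Let $\Sg$ be the $m\times m$ Gram matrix of the rows of $\mb B_1\cdots\mb B_{L-1}$. Applying~\eqref{eq:wishart} $L-1$ times, and using $m+1\le2R$, we get
\[
\EE\tr\Sg^{-1}=m\Big(\frac{JR}{JR-m-1}\Big)^{L-1}\le R\Big(1-\frac1L\Big)^{-(L-1)}\le eR.
\]
Given the $\mb B_n$, the rows of $\mb F_2$ are independent $\mathcal N(0,R^{-1}\mb I_R\otimes\Sg)$ vectors. One more use of~\eqref{eq:wishart} gives $\EE\tr(\mb F_2^\ts\mb F_2)^{-1}=R^2\,\EE\tr\Sg^{-1}/(t-mR-1)\le eR$.
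\end{proof}

The modes are large enough to place the two families on disjoint sets of indices. The families are then mutually orthogonal, and $\mb F_1,\mb F_2$ are independent. Let $\mb x$ be a minimizer in Lemma~\ref{lem:signal}, and put $\xi=\|\mb F_1^\ts\mb x\|/\sigma_{mR}(\mb F_2)$. The two lemmas give $\EE\xi^2\le2eR^6e^{-\Delta}$. So with probability at least $9/10$,
\begin{equation}\label{eq:xi}
\xi^2\le60R^6e^{-\Delta}.
\end{equation}

Let $\gamma=1+2\varepsilon$, and let $\mb M$ have rows $\gamma\Xt_1,\dots,\gamma\Xt_r,\Zt_1,\dots,\Zt_t$. It has rank at most $4R^2$, and $\sigma_{r+1}(\mb M)=1$. Every vector in the range of $\mb P_q$ has the form $\mb y=(\gamma^{2q+1}\mb F_1\mb z,\ \mb F_2\mb z)$. For $\mb u=(\mb x,\mb 0)$, we thus have
\[
|\langle\mb u,\mb y\rangle|\le\gamma^{2q+1}\|\mb F_1^\ts\mb x\|\,\|\mb z\|\le\gamma^{2q+1}\xi\|\mb y\|,
\]
that is, $\|\mb P_q\mb u\|\le\gamma^{2q+1}\xi$. Since $\mb u$ is a left singular vector of $\mb M$ with singular value $\gamma$,
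\[
\|(\mb I-\mb P_q)\mb M\|^2\ge\gamma^2\big(1-\gamma^{4q+2}\xi^2\big).
\]
An error of at most $1+\varepsilon$ therefore forces $\gamma^{4q+2}\xi^2\ge1-(1+\varepsilon)^2/\gamma^2\ge\varepsilon/3$. With~\eqref{eq:xi} and $\gamma\le e^{2\varepsilon}$, this gives $4\varepsilon(2q+1)\ge\Delta-\log(180R^6/\varepsilon)$.
\end{proof}

The three lower bounds in the last column of Table~\ref{tab} follow by taking $L=N-1$ in case (b), $L=N-2$ in case (a), and $L$ from~\eqref{eq:run} in case (a).

\section{Examples}

\paragraph{Rank one.}
The test matrix of~\cite{BYDW} has $R=1$ and shape $(k,1,\dots,1)$. Let $\mb M$ have the two rows $\Et_{1\cdots11}$ and $\Et_{1\cdots12}$. By Proposition~\ref{prop:cut}, $\mb M\Om$ has rank at most one, so the error is $1$ for all $k$ and $q$. For this test matrix the conclusion of~\cite{RR21} is thus correct, and the reason is a loss of rank.

\paragraph{Rademacher cores.}
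For the TT RP, Rademacher cores satisfy the same JLT bounds as Gaussian ones~\cite{RR21}. Our results do not allow this substitution. Take the plane spanned by $\Xt_1,\Xt_2$ in case (a) of Lemma~\ref{lem:signal}. A Rademacher slice has rank one with probability $2^{-(R-1)^2}$. If both $\mb U$ and $\mb U'$ contain such a factor, the matrices $\mb U\mb G(\mb x)\mb U'$ span at most a line. Injectivity on this plane therefore has probability at most $2(1-2^{-(R-1)^2})^{(L-2)/2}$. For fixed $R$ and $k$, this tends to $0$ as $N\to\infty$. A related effect of small alphabets on Kronecker vectors appears in~\cite{MSW}.

\paragraph{Repeated cores.}
Theorem~\ref{thm:words} fails if all positions use the same matrices. For generic $R\times R$ matrices $\mb A$ and $\mb B$, the $N$ products $\mb A^i\mb B\mb A^{N-1-i}$ all have the same diagonal in an eigenbasis of $\mb A$. They span at most $R^2-R+1$ dimensions, so they are dependent when $N=R^2\ge4$.

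\section{Conclusion}

We located the point at which the negative result of~\cite{RR21} stops being an obstacle to the randomized SVD. For target rank $r$ and high-order inputs, every MPO of rank below $\sqrt r$ fails, while a Gaussian MPO of rank $\lceil\sqrt r\rceil$ with outputs at both ends is lossless. From a constant factor above this threshold, rank and power iterations can be traded against each other at the optimal rate $qR\asymp N\sqrt r/\varepsilon$.

Our lower bound on $q$ uses Gaussian cores and modes of polynomial size, and for arbitrary shapes it leaves a gap of $\log k$. It would be interesting to remove these restrictions, to bound $q$ at the exact threshold, and to account for the rounding of the iterates.

\end{document}
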